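# On the number of radial nodes in spherical-radial Fourier features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical-radial Fourier features approximate an isotropic kernel on $\mathbb R^d$ with frequencies that lie on $m$ concentric spheres, at a cost proportional to $m$. We determine how small $m$ can be. For the squared exponential kernel and distances up to $R$ bandwidths, the best uniform error is
$$\Big(1+\frac d{2m}\Big)^{-m}\Big(1+\frac{2m}d\Big)^{-d/2}\Big(1+\frac m{R^2}\Big)^{-m},$$
up to an absolute constant factor in $m$, for all $d\ge2$, $m\ge1$ and $0<R\le\infty$. The lower bound allows arbitrary spherical rules and signed weights, and the upper bound uses positive weights. As $d\to\infty$, the Gauss–Laguerre rule of Belhadji, Zhu and Marzouk is asymptotically optimal at every bandwidth for precision $\varepsilon=e^{-o(d)}$. When instead $\log(1/\varepsilon)/d\to\infty$ and $R=\infty$, the optimal number of spheres is $(1+o(1))\frac d{4\pi}\varepsilon^{-2/d}$, while Gauss–Laguerre needs $\Omega(d^2\varepsilon^{-4/d}/\log(1/\varepsilon))$. We also obtain the order of the total number of features with Monte Carlo directions, a limit on spectral approximation, and the optimal rate for Matérn kernels.

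## 1 Introduction

Fourier features [13] discretize the representation
$$\kappa(z)=\int_{\mathbb R^d}\cos\langle\omega,z\rangle\,d\Lambda(\omega),\qquad z=x-y,$$
of a shift-invariant kernel. For $\kappa(z)=e^{-\|z\|^2/2}$, the measure $\Lambda$ is the standard Gaussian. Put $a=d/2$, $\xi=\|\omega\|^2/2$ and $u=\|z\|^2/2$. Averaging over the direction of $\omega$ leaves a one-dimensional integral,
$$e^{-u}=\int_0^\infty F(\xi u)\,p_\Xi(\xi)\,d\xi,\qquad p_\Xi(\xi)=\frac{\xi^{a-1}e^{-\xi}}{\Gamma(a)},\qquad F(x)=\sum_{n\ge0}\frac{(-x)^n}{n!\,(a)_n}.\tag{1}$$

Belhadji, Zhu and Marzouk [5] apply the Gauss–Laguerre rule with $M_R$ nodes to (1). They multiply it by a spherical rule with $M_S$ nodes, which gives $M_RM_S$ features. Their Proposition 2 states a radial error bound proportional to
$$\frac{u}{\sqrt{\Gamma(d/2)}}\Big(\frac{u}{2M_R-1}\Big)^{2M_R-1}.\tag{2}$$
In their experiments the error reaches a plateau as $M_S$ grows. Small bandwidths call for more radial nodes in low dimension, whereas one node works best in high dimension.

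In this work, we find the lowest plateau that any rule with $M_R$ radii can reach. It is of order $d^{-M_R}$ for a fixed number of nodes. For a fixed dimension and unrestricted distances, it is of order $M_R^{-d/2}$. One formula covers these cases and all those between them. In two asymptotic ranges we also find the optimal number of nodes to leading order. Gauss–Laguerre is optimal in the first range. In the second it is far from optimal, and a new rule attains the optimum.

**Notation.** The bandwidth is $1$, so $R\in(0,\infty]$ is the ratio of the diameter of the data to the bandwidth. Throughout, $d\ge2$, $0<\varepsilon<1$, $L=\log(1/\varepsilon)$ and $(a)_n=a(a+1)\cdots(a+n-1)$. The total variation norm of a measure is $\|\mu\|$. The constants $c$, $C$ and those in $\asymp$ are absolute unless stated otherwise.

Section 2 states the results and Section 3 compares them with earlier work. The appendices contain the proofs.

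## 2 Main results

### 2.1 Approximations with frequencies on a few spheres

**Definition 1.** An *$m$-sphere approximation* is a function $\hat\kappa(z)=\int\cos\langle\omega,z\rangle\,dQ(\omega)$, where $Q$ is a finite signed measure carried by at most $m$ spheres centred at the origin. Its *error* is $\sup_{\|z\|\le R}|\kappa(z)-\hat\kappa(z)|$. We write $E_m(R)$ for the infimum of this error, and $m(\varepsilon,R)$ for the least $m$ with which error at most $\varepsilon$ can be achieved.

A *positive radial rule* is the special case $\hat\kappa(z)=\sum_iw_iF(\xi_iu)$ with $w_i>0$.

The definition includes every construction of [5] with $M_R=m$, including those with optimized spherical weights. It also allows different directions on different spheres, and infinitely many of them. The error of a positive radial rule is the worst-case bias of the features obtained from it with uniformly distributed directions.

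**Proposition 1.** For every $m\ge1$,
$$E_m(R)\ge\Big(\frac1{4e}\min\Big\{1,\frac{R^2}{4m}\Big\}\Big)^{2m}\frac{m!}{(a)_m}.\tag{3}$$
For $m\ge a$, we also have
$$E_m(R)\ge\Big(\frac a{4000\,m}\Big)^a e^{-392\,m^2/R^2}.\tag{4}$$

The proof is in Appendix B.1. Taking $m=1$ and $R=2$ in (3) shows that the constant in front of (2) must grow at least like $\sqrt{\Gamma(d/2)}/d$. With a fixed number of nodes, the radial error decays only polynomially in the dimension.

### 2.2 On the optimal radial quadrature rule

Two rules together match Proposition 1.

#### 2.2.1 The Gauss–Laguerre rule

Let $G_m(R)$ be the error of the Gaussian quadrature of $p_\Xi$ with $m$ nodes.

**Proposition 2.** For every $m\ge1$,
$$G_m(R)\le\Big(\frac{eR^2}{2m}\Big)^{2m}\frac{m!}{(a)_m}.\tag{5}$$
If $m\le d/8$, then
$$G_m(\infty)\le\frac{m!}{(a)_m}.\tag{6}$$

The proof is in Appendix B.2. Inequality (5) follows from the classical remainder formula. Inequality (6), unlike (2), does not deteriorate with the distance or the bandwidth. For $d=784$, it bounds the radial error by $2.6\cdot10^{-3}$ with one node and by $1.3\cdot10^{-5}$ with two, on any data set.

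#### 2.2.2 A piecewise geometric rule

In the variable $t=\log(\xi/a)$, the radial density is
$$g(t)=\frac{a^ae^{-a}}{\Gamma(a)}\varphi(t)^a,\qquad\varphi(t)=\exp(1+t-e^t).$$
Fix $0<h\le1/3$. The partition of unity specified in Appendix B.3 gives $g=\sum_{j\in\mathbb Z}g_j$, with $g_j$ supported near $[jh,(j+1)h]$. For a parameter $Y>0$, set
$$\varphi_j=\max\{|\varphi(t)|:t\in\mathbb C,\ |t-jh|\le3h\},\qquad y_j=Y\varphi_j(1+j^2)^{1/a}.$$
When $y_j$ is large, we apply the trapezoidal rule of step $1/(ay_j)$ to $g_j$. Each piece thus contributes a geometric progression of radii, with its own ratio.

**Proposition 3.** Let $0<\eta\le1/2$ and $J\subset\mathbb Z$. There is a positive radial rule with at most
$$a\sum_{j\in J}\big((h+2h^2)y_j+C\sqrt{y_j}\big)$$
nodes such that, for all $u\ge0$,
$$\Big|\sum_{j\in J}\int g_j(t)F(ae^tu)\,dt-\sum_iw_iF(\xi_iu)\Big|\le Ca^4\big(2\pi e(1-\eta)Y\big)^{-a}.$$
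Here $C$ depends only on $h$ and $\eta$.

#### 2.2.3 The optimal number of nodes

Define the decreasing function
$$B(m)=\Big(1+\frac am\Big)^{-m}\Big(1+\frac ma\Big)^{-a}\Big(1+\frac m{R^2}\Big)^{-m}.$$

**Theorem 2.1.** There is an absolute constant $C$ such that, for all $d\ge2$, $m\ge1$ and $0<R\le\infty$:

1. every $m$-sphere approximation has error at least $B(Cm)$;
2. some positive radial rule with at most $Cm$ nodes has error at most $B(m)$.

In particular, $m(\varepsilon,R)\asymp\min\{m\in\mathbb N:B(m)\le\varepsilon\}$.

The proof is in Appendix B.4. Signed weights and rules without product structure therefore save at most a constant factor in the number of spheres. For unrestricted distances, the theorem gives
$$m(\varepsilon,\infty)\asymp\begin{cases}1+L/\log(2d/L),&L\le d,\\ d\,\varepsilon^{-2/d},&L\ge d.\end{cases}$$
In the second range we can identify the constant and the location of the nodes.

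**Theorem 2.2.** Suppose that $d\to\infty$ and $L/d\to\infty$. Then
$$m(\varepsilon,\infty)=(1+o(1))\,\frac d{4\pi}\,\varepsilon^{-2/d},$$
and positive radial rules attain this value. For any sequence of approximations that attains it, the empirical distribution of the radii divided by $\sqrt d$ converges weakly to the law with density $2xe^{-x^2}$ on $(0,\infty)$.

The proof is in Appendix B.5. The optimal radii spread over a range of order $\sqrt d$, although $\Lambda$ concentrates in an annulus of bounded width.

Let $m_{\rm GL}(\varepsilon,R)$ be the least $m$ with $G_m(R)\le\varepsilon$. The next result, proved in Appendix B.6, measures how far the radial design of [5] can be improved.

**Theorem 2.3.** If $d\to\infty$ and $L=o(d)$, then, uniformly in $R$,
$$m_{\rm GL}(\varepsilon,R)\le(1+o(1))\,m(\varepsilon,R)+1.$$
If $L\ge d$, then
$$m_{\rm GL}(\varepsilon,R)\ge\frac{m(2\varepsilon,R)^2}{3L}-\frac d4.$$

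For example, in dimension $4$ with $R=\infty$, the optimal number of nodes is of order $\varepsilon^{-1/2}$. Gauss–Laguerre needs $\Omega(\varepsilon^{-1}/\log(1/\varepsilon))$.

### 2.3 Consequences for the feature map

**The total number of features.** Theorems 2.1 and 2.2 of [5] bound the mean squared error of
$$\hat\kappa(z)=\frac1{M_S}\sum_{j=1}^{M_S}\sum_{i=1}^{M_R}w_i\cos\big(r_i\langle\theta_j,z\rangle\big).\tag{7}$$
The directions $\theta_j$ are either independent and uniform (SR-MC), or the columns of $M_S/d$ independent Haar orthogonal matrices (SR-OMC). We optimize over all deterministic radii and real weights.

**Theorem 2.4.** There is an absolute $\varepsilon_0>0$ with the following property. For $R\ge1$ and $\varepsilon\le\varepsilon_0$, the least $M_RM_S$ with which (7) achieves $\sup_{\|z\|\le R}\mathbb E|\kappa(z)-\hat\kappa(z)|^2\le\varepsilon^2$ is
$$\asymp m(\varepsilon,R)\,\varepsilon^{-2}\ \text{ for SR-MC},\qquad\asymp m(\varepsilon,R)\max\{d,\varepsilon^{-2}\}\ \text{ for SR-OMC}.$$

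The proof is in Appendix B.7. Ordinary random Fourier features need $O(\varepsilon^{-2})$ frequencies. For this worst-case criterion, the product structure thus costs a factor of order $m(\varepsilon,R)$. This factor is bounded exactly when $\varepsilon\ge d^{-O(1)}$.

**Spectral approximation.** A theory of spectral approximation is proposed as future work in [5]. The number of spheres limits any such theory. Let $\mathbf K$ and $\hat{\mathbf K}$ be the matrices of $\kappa$ and $\hat\kappa$ on points $x_1,\dots,x_n$.

**Corollary 2.5.** Let $\hat\kappa$ be an $m$-sphere approximation. Suppose that $\hat{\mathbf K}+n\lambda I\succeq\frac12(\mathbf K+n\lambda I)$ for every $n$ and all points of norm at most $R/2$. Then $\lambda$ is at least the right side of (3).

The proof is in Appendix B.8. Conversely, an error of at most $\lambda/2$ implies the matrix inequality. So for $m\le d/8$ and $R^2\ge4m$, the smallest regularization attainable with $m$ spheres and unlimited directions is $m!/(a)_m$, up to a factor $e^{O(m)}$.

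**Matérn kernels.** The extension to other kernels is also left open in [5]. The Matérn kernel of smoothness $\nu>0$ has spectral density proportional to $(2\nu+\|\omega\|^2)^{-\nu-a}$. Its high moments are infinite, so Gaussian quadrature of high order does not exist. Our arguments still apply.

**Theorem 2.6.** For the Matérn kernel, $m\ge1$ and $1\le R\le\infty$,
$$E_m(R)\asymp m^{-d/2}(1+m/R)^{-2\nu},$$
with constants depending only on $d$ and $\nu$. Positive radial rules attain this rate.

The proof is in Appendix B.9.

## 3 Related work

**Spherical-radial rules.** The stochastic rules of Genz and Monahan [9] were applied to kernels in [12]. Their radii are random and are redrawn with the directions, so Theorem 2.4 does not cover them. The use of (1) with fixed Gauss–Laguerre radii for Fourier features, and the separation of radial and spherical errors, come from [5]. We know of no earlier lower bound on the number of spheres.

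**A single sphere.** Yu et al. [16] considered orthogonal features of fixed norm. Demni and Kadri [7] expressed their bias and variance through Bessel functions. For $m=1$, the order $1/d$ in (6) already follows from the total variation bound of Diaconis and Freedman [8] for a coordinate of a uniform point on a sphere. Proposition 2 gives higher orders for the characteristic function.

**Sums of Bessel functions and trapezoidal rules.** Short sums of radial waves are used for fast convolution in dimensions two and three [1, 3]. Poisson summation controls Fourier features on Cartesian grids in [4]. The trapezoidal rule in a logarithmic variable is a standard way to build exponential sums [6], and Proposition 3 borrows this idea. Sums of Gaussians, the formal limit of our radial rules as $d\to\infty$, are studied in [17]. In finite dimension $F$ oscillates, and this produces the algebraic rate $m^{-d/2}$.

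**Lower bounds for finite mixtures.** The closest result in form is due to Ma, Wu and Yang [11], who determine how many components are needed to approximate a Gaussian location mixture. Their rate for compactly supported mixing distributions has the shape of the last factor of $B$. Their lower bounds use the rank of moment matrices, and the dimension counts behind Proposition 1 are instances of the same principle. The first two factors of $B$ come from the geometry of spheres. Testing a rule on a function that vanishes at its nodes is classical, and the local counting in Theorem 2.2 is in the spirit of Landau's density conditions [10].

## 4 Conclusion

The number of radial nodes needed for the squared exponential kernel is determined up to an absolute constant, for every dimension, bandwidth and precision. In high dimension and at precision $e^{-o(d)}$, no other radial rule improves on Gauss–Laguerre to leading order. At much higher precision and unrestricted distances, a piecewise geometric rule is optimal and Gauss–Laguerre is not.

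We have not optimized the absolute constants. The leading constant remains open when $\log(1/\varepsilon)$ is proportional to $d$, and when $d$ is fixed and $R=\infty$.

## A Special functions

### A.1 Bessel functions

For $b\in\{1,\frac32,2,\dots\}$, let
$$F_b(x)=\sum_{n\ge0}\frac{(-x)^n}{n!\,(b)_n}=\Gamma(b)\,x^{(1-b)/2}J_{b-1}(2\sqrt x),$$
so that $F=F_a$. This is a spherical average of cosines in dimension $2b$, so $|F_b|\le1$ on $[0,\infty)$. The series gives
$$F_b^{(n)}=\frac{(-1)^n}{(b)_n}F_{b+n},\qquad F_b=\Big(1+\frac{x\partial_x}b\Big)F_{b+1}.\tag{8}$$
For $a>1$, termwise Laplace inversion gives
$$F^{(n)}(x)=\frac{(-1)^n\Gamma(a)}{2\pi i}\int_{\Re s=a}e^{s-x/s}s^{-a-n}\,ds.\tag{9}$$
Since $F(x)=O(x^{-1/4})$ at infinity, Weber's integral [15, §13.24] converges absolutely for $0<\Re s<1/4$:
$$\mathcal M(s):=\int_0^\infty F(x)x^{s-1}dx=\frac{\Gamma(s)\Gamma(a)}{\Gamma(a-s)}.\tag{10}$$

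### A.2 Gaussian quadrature

Consider the $m$-node Gaussian rule of a nonnegative weight $p$, and put $q(\xi)=\prod_i(\xi-\xi_i)$. Hermite interpolation expresses the remainder as a divided difference:
$$\int fp-\sum_iw_if(\xi_i)=\int f[\xi_1,\xi_1,\dots,\xi_m,\xi_m,\xi]\,q(\xi)^2p(\xi)\,d\xi.\tag{11}$$
The Hermite–Genocchi formula states that
$$f[x_0,\dots,x_n]=\frac{\mathbb Ef^{(n)}(X)}{n!},\tag{12}$$
where $X=\sum_it_ix_i$ and $(t_i)$ is uniform on the simplex.

For $p=p_\Xi$, the polynomial $q$ is the monic Laguerre polynomial. It satisfies
$$\prod_i\xi_i=(a)_m,\qquad\int q^2p_\Xi=m!\,(a)_m,\qquad\int\frac{q^2}\xi p_\Xi=\frac{m!\,(a)_m}{a-1}\quad(a>1).\tag{13}$$
The first two identities are standard [14, §5.1]. The third follows by integration by parts, because $\int qq'p_\Xi=0$.

Finally, [14, Theorem 6.31.3] states that the $k$-th smallest node exceeds $(j_k/2)^2/(m+a/2)$, where $j_k$ is the $k$-th positive zero of $J_{a-1}$. For $a\ge1$ we have $j_k>(k-\frac14)\pi>2k$. Hence
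$$\xi_k>\frac{k^2}{m+d/4}.\tag{14}$$

## B Proofs

### B.1 Proof of Proposition 1

Let $r_1,\dots,r_m$ be the radii, and put $\xi_j=r_j^2/2$. Suppose that $\mu\ne0$ is a finite even signed measure on the ball of radius $R$ whose Fourier transform $\hat\mu$ vanishes on the $m$ spheres. Then $\int\hat\kappa\,d\mu=\int\hat\mu\,dQ=0$, so
$$\sup_{\|z\|\le R}|\kappa-\hat\kappa|\ge\frac{\int\kappa\,d\mu}{\|\mu\|}=\frac{\int\hat\mu\,d\Lambda}{\|\mu\|}.\tag{15}$$

**Proof of (3).** Put $\delta=\min\{1/2,R^2/(8m)\}$. For $0\le k\le m$, let $\pi_k$ be the uniform probability measure on the sphere of radius $\sqrt{2k\delta}\le R/2$. Choose a nonzero real solution $(c_0,\dots,c_m)$ of the $m$ equations $\sum_kc_kF(\xi_jk\delta)=0$. Set $\mu_0=\sum_kc_k\pi_k$. Then $\mu=\mu_0*\mu_0$ is admissible in (15), and $\|\mu\|\le\|\mu_0\|^2$.

Averaging $\kappa(x-y)$ over $\|x\|^2=2u$ and $\|y\|^2=2v$ gives $e^{-u-v}F(-uv)$. Therefore
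$$S^2:=\int\kappa\,d\mu=\sum_{n\ge0}\frac{\delta^{2n}b_n^2}{n!\,(a)_n},\qquad b_n=\sum_{k=0}^mc_ke^{-k\delta}k^n.$$
The ratio $(a)_n/n!$ is nondecreasing in $n$. Thus, for $n\le m$,
$$|b_n|\le S\,\delta^{-n}n!\sqrt{(a)_m/m!}.$$

Write the Lagrange polynomials of the points $0,\dots,m$ as $\sum_n\ell_{k,n}x^n$. Then
$$c_ke^{-k\delta}=\sum_{n=0}^m\ell_{k,n}b_n,\qquad|\ell_{k,n}|\le\binom mn\frac{m^{m-n}}{k!\,(m-k)!}.$$
Summing over $k$ gives
$$\|\mu_0\|\le S\sqrt{\frac{(a)_m}{m!}}\Big(\frac{2e^\delta}\delta\Big)^m\sum_{n=0}^m\frac{(m\delta)^{m-n}}{(m-n)!}\le S\sqrt{\frac{(a)_m}{m!}}\Big(\frac{2e}\delta\Big)^m.\tag{16}$$
Together with (15), this proves (3).

**Proof of (4).** We first treat any isotropic kernel for which $\|\omega\|$ has a continuous density $p$. Let $m\ge a$ and $\rho>0$, with $\rho\ge14m/R$.

Apply Lemma C.1 with $D=4m$ to the points $\pm\pi r_j/\rho$, and take the even part. This gives an even trigonometric polynomial $0\le P\le1$, of degree less than $4m$ and mean at least $1/2$, that vanishes at these points. With $b=a/(4\rho)$ and $W_b$ as in Lemma C.2, define
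$$\hat\mu(\omega)=P(\pi\|\omega\|/\rho)\,W_b(\omega)^2\ge0.$$

The second factor $W_b$ corresponds to convolution with a probability measure on the ball of radius $b$. By Lemma C.2, $\mu$ is supported in the ball of radius $2b+4\pi m/\rho\le R$, and
$$\|\mu\|\le(1+16\pi m/a)^a\le(52m/a)^a.$$
The same lemma gives $W_b^2\ge e^{-a/4}$ for $\|\omega\|\le2\rho$. Since $P$ is even, its mean on $[\pi,2\pi]$ is at least $1/2$. So (15) yields
$$E_m(R)\ge\frac12\Big(\frac a{70m}\Big)^a\rho\min_{[\rho,2\rho]}p.\tag{17}$$

For the squared exponential kernel,
$$p(r)=\frac{r^{d-1}e^{-r^2/2}}{2^{a-1}\Gamma(a)}.\tag{18}$$
Take $\rho^2=2a+196m^2/R^2$. Since $\Gamma(a)\le a^a$, we have $\rho\min_{[\rho,2\rho]}p\ge2e^{-2\rho^2}$. Now (4) follows from $70e^4<4000$. ∎

### B.2 Proof of Proposition 2

Let $f(\xi)=F(u\xi)$. By (8) and (11)–(13), the error is at most
$$\frac{u^{2m}\,m!\,(a)_m}{(2m)!\,(a)_{2m}}\le\frac{u^{2m}}{m!\,(a)_m}.$$
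Since $u\le R^2/2$ and $m!\ge(m/e)^m$, this proves (5).

Now let $n=2m$ and $a\ge4m$. On the line $s=a(1+it)$, we have $x^n|e^{-x/s}|\le(n/e)^n(|s|^2/a)^n$ for all $x\ge0$. Hence (9) gives
$$x^n|F^{(n)}(x)|\le\Big(\frac ne\Big)^n\frac{\Gamma(a)e^aa^{1-a}}{2\pi}\int_{\mathbb R}(1+t^2)^{-(a-n)/2}dt.$$
Since $(a-n)/2\ge a/4\ge1$, the integral is at most $\int(1+at^2/4)^{-1}dt=2\pi/\sqrt a$. By Stirling's bounds, the right side is at most $e^{1/48}n!/\sqrt n\le\frac34n!$. Consequently,
$$|f^{(n)}(\xi)|\le\tfrac34\,n!\,\xi^{-n}\qquad\text{for every }u\ge0.$$

Applying (12) to the function $1/x$ shows that $\mathbb EX^{-n-1}=1/\prod_ix_i$. By Jensen's inequality and (13), the divided difference in (11) is therefore at most $\frac34\big((a)_m^2\,\xi\big)^{-n/(n+1)}$ in absolute value.

We apply Jensen's inequality again, for the probability density proportional to $q^2p_\Xi$. This gives
$$G_m(\infty)\le\frac34\,m!\,(a)_m\big((a)_m^2(a-1)\big)^{-n/(n+1)}\le\frac34\cdot\frac{a+m-1}{a-1}\cdot\frac{m!}{(a)_m}\le\frac{m!}{(a)_m}.\qquad∎$$

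### B.3 Proof of Proposition 3

Let $\chi_j$ be the cutoff of Lemma C.3 for the interval $[jh,(j+1)h]$, with $\delta=h^2$ and $N=2d$. Set $g_j=g\chi_j$. Its support has length $h+2h^2$.

The function $g$ is entire, and $a^ae^{-a}/\Gamma(a)\le\sqrt a$. Put $A_j=\sqrt a\,\varphi_j^a$. Cauchy's estimate on discs of radius $h$ gives $|g^{(k)}|\le A_j(N/h)^k$ on the support of $\chi_j$, for $k\le N$. By the Leibniz rule,
$$|g_j|\le A_j,\qquad|g_j^{(N)}|\le A_j(9a/h^2)^N.$$
Apply Lemma C.4 to $g_j$ with $K=9/h^2$ and $y=y_j$. The error is at most
$$Ca^4\big(2\pi e(1-\eta)Y\big)^{-a}(1+j^2)^{-1}.$$
It remains to sum the errors and the node counts over $j\in J$. The total count is finite, because $3h\le1$ and $e^{-1}\cos1>1/6$ imply
$$\varphi_j\le e^2x_je^{-x_j/6},\qquad x_j=e^{jh}.\tag{19}$$
∎

### B.4 Proof of Theorem 2.1

**The lower bound.** Take $C=10^4$ and write
$$-\log B(m)=m\log(1+a/m)+a\log(1+m/a)+m\log(1+m/R^2).$$
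Each of the three terms is nondecreasing in $m$.

If $a\le m\le R^2$, the last two terms of $-\log B(Cm)$ add up to at least $a\log(Cm/a)+Cm^2/(2R^2)$. So (4) suffices.

Otherwise, we use (3) and $(a)_m/m!\le e^m(1+a/m)^m$, which give
$$-\log E_m(R)\le m\log(1+a/m)+2m\log(1+m/R^2)+9m.$$
Only the term $9m$ needs to be absorbed. If $m<a$, concavity gives $a\log(1+Cm/a)\ge m\log(1+C)\ge9m$. If $m>R^2$, then $(C-2)m\log(1+m/R^2)\ge9m$. In both cases $E_m(R)\ge B(Cm)$.

**The upper bound when $m\ge R^2$.** We have
$$B(m)\ge\Big(1+\frac am\Big)^{-m}\Big(\frac{R^2}{2em}\Big)^m,\qquad\frac{(3m)!}{(a)_{3m}}\le\frac{m!}{(a)_m}\le2^m\Big(1+\frac am\Big)^{-m}.$$
Since $(e/6)^6<1/(4e)$, inequality (5) gives $G_{3m}(R)\le B(m)$.

**The upper bound when $m<R^2$ and $m\le a/44$.** By (6),
$$G_{2m}(R)\le(2m/a)^{2m}\le\big(m/(4ea)\big)^m\le B(m).$$

**The upper bound when $a/44<m<R^2$.** Put $s=m^2/(aR^2)$. Then
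$$B(m)\ge\beta:=\Big(\frac{ae^{-s}}{123m}\Big)^a\ge e^{-47m},$$
where the last step uses $a\log(x/a)\le x/e$ and $as\le m$. Use Proposition 3 with $h=1/3$, $\eta=1/2$ and $Y=C_1(m/a)e^s$. For a large absolute constant $C_1$, its error is at most $\beta/2$.

If $s\le1$, take $J=\mathbb Z$. By (19), the number of nodes is $O(m+\sqrt{am})=O(m)$.

If $s>1$, take $J=\{j:x_j>24s\}$. For these indices, (19) gives
$$y_j\le C(m/a)(1+j^2)x_je^{-x_j/8},$$
so the number of nodes is again $O(m)$. The remaining pieces form a weight of mass at most $1$, supported in $\xi\le24e\,as\le66m^2/R^2$. Lemma C.5 handles this weight with $22m$ further nodes and error at most $e^{-88m}\le\beta/2$. ∎

### B.5 Proof of Theorem 2.2

Write $X=\varepsilon^{-1/a}$, so that $X\to\infty$.

**The upper bound.** Fix $h$ and $\eta$. In Proposition 3, take $J=\mathbb Z$ and
$$Y=\frac{(Ca^4)^{1/a}X}{2\pi e(1-\eta)}.$$
The error is at most $\varepsilon$. By (19) and dominated convergence, the number of nodes is at most
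$$(1+o(1))\,\frac{aX(1+2h)}{2\pi e(1-\eta)}\;h\sum_j\varphi_j.$$
As $h\to0$, we have $h\sum_j\varphi_j\to\int\varphi=e$. Letting $\eta\to0$ as well gives $aX/(2\pi)=dX/(4\pi)$.

**The lower bound.** Consider approximations with error at most $\varepsilon$. Fix $0<x_1<x_2$ and $0<\eta\le1/4$; the constants below may depend on these three numbers. Put $\rho_i=x_i\sqrt d$, and let $n$ be the number of radii in $I=(\rho_1,\rho_2)$. Define
$$Z=(1-\eta)X\sqrt d\,\frac{x_1^2e^{-x_2^2}}{x_2},\qquad D=\Big\lfloor\frac{(1-\eta)Z|I|}{2\pi}\Big\rfloor,\qquad b=\frac{\eta\sqrt d}{x_2}.$$
We claim that eventually $n>(1-\eta)D$. Suppose that this fails along a subsequence.

Lemma C.1, rescaled to period $|I|$, gives a trigonometric polynomial $0\le P\le1$ that vanishes at the radii in $I$. Its mean is at least $\eta$. It has fewer than $2D$ terms, with coefficients bounded by $1$ and frequencies bounded by $(1-\eta)Z$.

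Let $N=4a$. Lemma C.3 gives a cutoff $\chi$ that vanishes outside $I$, equals $1$ on all of $I$ except a set of measure $\eta|I|/2$, and satisfies $|\chi^{(N)}|\le(C\sqrt d)^N$. Set
$$f=\chi P,\qquad\hat\mu(\omega)=f(\|\omega\|)\,W_b(\omega).$$
Then $\hat\mu$ vanishes on all the spheres. We have $\int_If\ge\eta|I|/2$, and Lemma C.2 gives $W_b\ge e^{-2\eta^2a}$ for $\|\omega\|\in I$. By (18),
$$\int\hat\mu\,d\Lambda\ge\frac c{\Gamma(a)}\Big(\frac{\rho_1^2}2e^{-x_2^2-2\eta^2}\Big)^a.\tag{20}$$

We next bound $\|\mu\|$. The unit ball has volume $\pi^a/\Gamma(a+1)$, and $\hat\mu$ is bounded by $1$ and supported in the ball of radius $\rho_2$. By the Cauchy–Schwarz inequality and Plancherel's theorem, the mass of $|\mu|$ in the ball of radius $Z+b$ is at most
$$V=\frac{\big((Z+b)\rho_2/2\big)^a}{\Gamma(a+1)},\qquad\text{and}\qquad V\ge(cX)^a\to\infty.$$

For the mass outside this ball, write $f(r)=\int_0^\infty\psi(t)\cos(tr)\,dt$. Integrating by parts $N$ times against each term of $P$ gives
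$$|\psi(t)|\le2D|I|\big(C\sqrt d/(\eta t)\big)^{4a}\qquad(t\ge Z).$$
By Lemma C.2, only $t>Z$ contributes outside the ball, and its contribution is at most
$$\int_Z^\infty|\psi(t)|(1+t/b)^a\,dt\le C^aX^{2-3a}\longrightarrow0.$$
Thus eventually $\|\mu\|\le2V$.

Insert this and (20) into (15), and take $a$-th roots. Since $b=o(Z)$, we get
$$\frac1X\ge(1-o(1))\frac{\rho_1^2e^{-x_2^2-2\eta^2}}{Z\rho_2}=(1-o(1))\frac{e^{-2\eta^2}}{(1-\eta)X}.$$
This contradicts $e^{-2\eta^2}>1-\eta$ and proves the claim.

Letting $\eta\to0$ in the claim gives
$$\liminf\frac n{dX}\ge\frac{(x_2-x_1)\,x_1^2e^{-x_2^2}}{2\pi x_2}.$$
Subdivide intervals and pass to Riemann sums. For every open $U\subset(0,\infty)$, the number $n_U$ of radii in $\sqrt d\,U$ then satisfies
$$\liminf\frac{n_U}{dX}\ge\frac1{4\pi}\int_U2xe^{-x^2}dx.$$
The choice $U=(0,\infty)$ gives the lower bound. If the total number of radii is $(1+o(1))dX/(4\pi)$, the portmanteau theorem gives the limiting distribution. ∎

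### B.6 Proof of Theorem 2.3

Suppose that $L=o(d)$, and let $m=m(\varepsilon,R)$. By (6), $G_n(R)\le4^{-n}$ for $n\le d/8$. Hence $m\le\lceil L\rceil=o(d)$.

For $n\le d/8$, Proposition 2 gives
$$G_n(R)\le\gamma_n:=\min\{1,eR^2/(2n)\}^{2n}\frac{n!}{(a)_n}.$$
By (3), $\gamma_m\le(8e^2)^{2m}\varepsilon\le e^{9m}\varepsilon$. Also, $\gamma_{n+1}/\gamma_n\le2m/a$ for $n<2m$. So $\gamma_{m+k}\le\varepsilon$ for $k=\lceil9m/\log(a/(2m))\rceil$, which is at most $m$ for large $d$. This proves the first statement.

Now suppose that $L\ge d$ and $G_m(R)\le\varepsilon$. Applying (11) to $e^{\xi/2}$ gives $\sum_iw_ie^{\xi_i/2}\le2^a$. The nodes beyond $3L$ therefore have total weight at most $2^ae^{-3L/2}\le\varepsilon$. Deleting them leaves a rule with error at most $2\varepsilon$. By (14), this rule has at most $\sqrt{3L(m+d/4)}$ nodes, and this number must be at least $m(2\varepsilon,R)$. ∎

### B.7 Proof of Theorem 2.4

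Fix $z$ and put $H(\theta)=\sum_iw_i\cos(r_i\langle\theta,z\rangle)$. Its mean on the sphere is $f(u)=\sum_iw_iF(\xi_iu)$. Let $H_k$ be its harmonic component of degree $k$, which vanishes for odd $k$. Norms are taken in $L^2$ of the uniform probability measure.

The variance of SR-MC is $M_S^{-1}\sum_{k\ge2}\|H_k\|^2$. For SR-OMC we condition on one column, as in [5, Lemma C.3]. The mean of $H_k$ over the equator $\theta^\perp$ is $P_k(0)H_k(\theta)$, where $P_k$ is the Gegenbauer polynomial normalized by $P_k(1)=1$ [2]. The variance is thus
$$\frac1{M_S}\sum_{k\ge2\text{ even}}\big(1+(d-1)P_k(0)\big)\|H_k\|^2,\qquad P_k(0)=(-1)^{k/2}\prod_{j=0}^{k/2-1}\frac{2j+1}{d-1+2j}.$$
Each coefficient lies in $[0,2]$, and the one for $k=4$ exceeds $1$. For both schemes, then,
$$\|H_4\|^2/M_S\le\operatorname{Var}\hat\kappa(z)\le2\|H\|^2/M_S.\tag{21}$$

**The upper bound.** The middle factor of $B$ shows that $B(4n)\le B(n)/2$ for $n\ge1$. By Theorem 2.1, some positive radial rule with $O(m(\varepsilon,R))$ nodes has error at most $\varepsilon/2$. Evaluating at $z=0$ shows that its weights sum to at most $2$. By (21), any admissible $M_S\ge16\varepsilon^{-2}$ suffices.

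**The lower bound.** The bias must be at most $\varepsilon$, so $M_R\ge m(\varepsilon,R)$. SR-OMC has $M_S\ge d$ by definition. By (21), it remains to show that $\|H_4\|\ge c$ for some $\|z\|\le1$.

Gegenbauer's expansion of a plane wave [15, §11.5] gives
$$\|H_4\|=\frac{\sqrt{N_4}\,u^2|v(u)|}{(a+2)(a+3)},\qquad v(u)=\frac1{(a)_2}\sum_iw_i\xi_i^2F_{a+4}(\xi_iu).$$
Here $N_4=(d+6)(d+1)d(d-1)/24\ge d^4/24$ is the dimension of the space of harmonics of degree $4$. By (8),
$$f''=\Big(1+\frac{u\partial_u}{a+2}\Big)\Big(1+\frac{u\partial_u}{a+3}\Big)v.$$
Fix a smooth probability density $\zeta$ supported in $(1/4,1/2)$. Integrating by parts in two ways, and using $|f(u)-e^{-u}|\le\varepsilon$, we get
$$e^{-1/2}-\varepsilon\|\zeta''\|_1\le\int\zeta f''\le C\max_{[1/4,1/2]}|v|.$$
For small $\varepsilon_0$, the maximum is at least an absolute positive constant. So is $\|H_4\|$ at the corresponding $z$. ∎

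### B.8 Proof of Corollary 2.5

Take $\mu_0$ from Appendix B.1. Draw $x_1,x_2,\dots$ independently from $|\mu_0|/\|\mu_0\|$, and let $v_i$ be the sign of $\mu_0$ at $x_i$. Almost surely, $n^{-1}\sum_{i\le n}v_i\delta_{x_i}$ converges weakly to $\mu_0/\|\mu_0\|$. Hence
$$n^{-2}v^\top\hat{\mathbf K}v\to0,\qquad n^{-2}v^\top\mathbf Kv\to S^2/\|\mu_0\|^2.$$
Since $\|v\|^2=n$, the hypothesis gives $\lambda\ge S^2/\|\mu_0\|^2$. We conclude with (16). ∎

### B.9 Proof of Theorem 2.6

Constants here depend on $d$ and $\nu$. For $\rho\ge1$, the density $p$ of $\|\omega\|$ satisfies $\rho\min_{[\rho,2\rho]}p\asymp\rho^{-2\nu}$. So (17) with $\rho=1+14m/R$ gives the lower bound for $m\ge a$. Smaller $m$ follow by monotonicity.

For the upper bound, the density $g$ of $t=\log\xi$ is proportional to $e^{at}(\nu+e^t)^{-\nu-a}$. It satisfies $|g^{(k)}|\le Cg$ for $k\le2d$. Split it with the cutoffs of Appendix B.3, taking $h=1/3$ and $x_j=e^{j/3}$. Lemma C.4 applies to the $j$-th piece with $\eta=1/2$, a fixed $K$, and $A_j=C\min\{x_j^a,x_j^{-\nu}\}$. Put $T=m^2/R^2$.

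If $T\le1$, use $y_j=mA_j^{1/d}$ for all $j$. Summing geometric series gives $O(m)$ nodes and error $O(m^{-a})$.

If $T>1$, use $y_j=m(T^\nu A_j)^{1/d}$ for the pieces with $x_j>T$. These need $O(m)$ nodes and contribute an error of at most
$$Cm^{-a}T^{-\nu}\sum_{x_j>T}(T^\nu A_j)^{1/2}\le C'm^{-a}T^{-\nu}.$$
The other pieces are supported in $\xi\le eT$. Lemma C.5 handles them with $22m$ nodes and error $e^{-88m}$, which is $O(m^{-a}T^{-\nu})$ because $R\ge1$.

In both cases, rescaling $m$ by a constant finishes the proof. ∎

## C Lemmata

### C.1 A bounded trigonometric polynomial with prescribed zeros

**Lemma C.1.** Given $n$ real points and an integer $D>n$, there is a trigonometric polynomial $P$ of degree less than $D$ that vanishes at these points, satisfies $0\le P\le1$, and has mean at least $1-n/D$.

*Proof.* In the span of $1,e^{it},\dots,e^{i(D-1)t}$, the functions vanishing at the points form a subspace of dimension at least $D-n$. Take an orthonormal basis $(\phi_i)$ of this subspace for the measure $dt/2\pi$, and set $P=D^{-1}\sum_i|\phi_i|^2$. For an orthonormal basis of the whole span, the sum of the squared moduli is identically $D$. Completing the basis therefore shows that $P\le1$. ∎

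### C.2 Radial multipliers of bounded support

**Lemma C.2.** Let $W_b(\omega)=F_{a+1}(b^2\|\omega\|^2/4)$ be the Fourier transform of the uniform probability measure on the ball of radius $b$.

1. Let $P$ be a finite combination of the functions $\cos(tr)$, $0\le t\le T$, with $|P|\le1$. Then $P(\|\omega\|)W_b(\omega)$ is the Fourier transform of a function supported in the ball of radius $b+T$, with $L^1$ norm at most $(1+T/b)^a$.
2. If $b\|\omega\|\le d/4$, then $W_b(\omega)\ge\exp(-b^2\|\omega\|^2/d)$.

*Proof.* The multiplier $\cos(t\|\omega\|)$ solves the wave equation, which propagates at unit speed. This gives the support. By Plancherel's theorem, the $L^2$ norm is at most the inverse square root of the volume of the ball of radius $b$. The Cauchy–Schwarz inequality then gives the $L^1$ bound.

For the second part, $F_{a+1}(x)=\prod_k(1-x/x_k)$ with all $x_k>a^2/4$ [15, §§15.3, 15.41]. Comparing linear terms gives $\sum_k1/x_k=1/(a+1)$. For $0\le x\le a^2/16$, each factor is at least $e^{-2x/x_k}$. Hence $F_{a+1}(x)\ge e^{-2x/a}$. ∎

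### C.3 Cutoff functions

The following construction is standard.

**Lemma C.3.** Let $I$ be a bounded interval, $\delta>0$ and $N\ge1$. There is a $C^N$ function $0\le\chi\le1$ that agrees with $\mathbf 1_I$ at distance at least $\delta$ from the endpoints and satisfies $|\chi^{(k)}|\le((N+1)/\delta)^k$ for $k\le N$. For fixed $\delta$ and $N$, the cutoffs of a partition of $\mathbb R$ sum to $1$.

*Proof.* Convolve $\mathbf 1_I$ with $N+1$ copies of the uniform density on $[-\delta/(N+1),\delta/(N+1)]$. The derivative of each copy has total variation $(N+1)/\delta$. ∎

### C.4 The error of a geometric grid

**Lemma C.4.** Let $K\ge1$, $0<\eta\le1/2$ and $N=2d$. Let $g\ge0$ be a $C^N$ function supported in an interval of length $\ell\le2$, with $g\le A$ and $|g^{(N)}|\le A(Ka)^N$. For every $y>0$ there is a rule with positive weights and at most $a(\ell y+C_{K,\eta}\sqrt y)$ nodes such that
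$$\sup_{u\ge0}\Big|\int g(t)F(ue^t)\,dt-\sum_iw_iF(ue^{t_i})\Big|\le CKa^3A\big(2\pi e(1-\eta)y\big)^{-a}.$$

*Proof.* Translating $t$ only rescales $u$, so we may assume that the support lies in $[-1,1]$. By continuity, it suffices to treat $u>0$.

Put $y_0=20(K/\eta)^3$. For $y\le1/20$, use the empty rule, whose error is at most $2A$. For $1/20<y<y_0$, use the rule for $y_0$.

For $y\ge y_0$, use the trapezoidal rule of step $1/(ay)$. It has at most $a\ell y+1$ nodes. By Poisson summation, its error is at most $\sum_{k\ne0}|I(2\pi kay)|$, where
$$I(\tau)=\int g(t)F(ue^t)e^{-i\tau t}dt.$$

Let $\tilde g(s)=\int g(t)e^{-st}dt$. For $|\Re s|\le1/8$, integration by parts gives
$$|\tilde g(s)|\le3A\min\{1,(Ka/|s|)^N\}.\tag{22}$$
Fourier inversion and (10) give
$$I(\tau)=\frac1{2\pi i}\int_{\Re s=1/8}\mathcal M(s)\,u^{-s}\,\tilde g(s+i\tau)\,ds.$$
If $u\ge\tau^2$, keep this line and put $\sigma=1/8$. If $u<\tau^2$, move it to $\Re s=\sigma=-1/8$, which adds the residue $\tilde g(i\tau)$ at $s=0$. The shift is justified by (22) and Stirling's formula.

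To bound $\mathcal M$ at $s=\sigma+iv$, choose $a_0\in\{1,3/2\}$ with $a-a_0$ an integer. Then
$$\mathcal M(s)=\frac{\Gamma(s)\Gamma(a_0)}{\Gamma(a_0-s)}\prod_{b=a_0,\,a_0+1,\dots,\,a-1}\frac b{b-s}.$$
By Stirling's formula, the first factor is $O((1+|v|)^{2\sigma-a_0})$. Each factor of the product has modulus at most $\min\{(b+1)/b,\ b/|v|\}$. Since $\Gamma(a)\le C(a/e)^a$, it follows that
$$|\mathcal M(\sigma+iv)|\le C\min\big\{a,\ (a/e)^a|v|^{2\sigma-a}\big\}.\tag{23}$$

Take $\tau=2\pi kay$. On the range $|v+\tau|\le\eta|\tau|$, we use the second bound in (23). By (22), the integral of $|\tilde g|$ along the line is $O(KaA)$. So this range contributes at most
$$CKaA\big(2\pi e(1-\eta)y\big)^{-a}\,|k|^{-a}\min\{\tau^2/u,\ u/\tau^2\}^{1/8}.$$
These terms sum to the required bound, because $a\ge1$ and $\sum_{k\ge1}k^{-1}\min\{k/k_0,k_0/k\}^{1/4}$ is bounded uniformly in $k_0>0$.

On the remaining range we use the first bound in (23), together with $u^{-\sigma}\le|\tau|^{1/4}$. By (22), this range and the residue contribute at most
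$$CKa^2A\,|\tau|^{1/4}\big(Ka/(\eta|\tau|)\big)^{N-1}.$$
Since $N-1\ge3a$ and $y\ge y_0$, the sum of these terms over $k\ne0$ is at most
$$CKa^3A\,y^a\big(K/(\eta y)\big)^{3a}\le CKa^3A\,(20y)^{-a}.$$
As $20>2\pi e$, the proof is complete. ∎

### C.5 Gaussian quadrature for low frequencies

**Lemma C.5.** Consider a nonnegative weight of mass at most $1$ on $[0,T]$, with $R^2T\le66m^2$. Its Gaussian rule with $22m$ nodes integrates $\xi\mapsto F(\xi u)$ with error at most $e^{-88m}$, for all $0\le u\le R^2/2$.

*Proof.* Put $n=22m$. We use (8), (11) and (12), with $|q|\le T^n$ and $(a)_{2n}\ge(2n)!$. The error is at most
$$\frac{(uT)^{2n}}{(2n)!^2}\le\Big(\frac{33e^2m^2}{4n^2}\Big)^{2n}\le\Big(\frac{8m}n\Big)^{4n}\le e^{-88m}.\qquad∎$$
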